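\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amsmath,amssymb,amsthm}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\M}{\langle M\rangle}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\vol}{vol}

\title{A short proof of a data-driven stability certificate\\ for switched affine systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study switched affine systems in dimension $n\ge2$ that are observed through independent one-step trajectories, with uniformly random modes and uniformly random initial points on a sphere. In this setting Della Rossa, Wang, Egidio and Jungers gave a probabilistic upper bound on the joint spectral radius and, when the bound is at most one, an attractive forward invariant ellipsoid. First, we give a short self-contained proof of their theorem, with the same constants. All its conclusions follow once one sample falls in one spherical cap, and the only tools are the Cauchy--Schwarz inequality and a union bound. The bound on the joint spectral radius does not even need the union bound. Second, we treat their other certificate, which assumes a known bound on the affine terms. Its printed form fails in large dimension; we prove a corrected form, which implies the printed one for $n=2,3$.
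\end{abstract}

\section{Introduction}
A discrete-time switched affine system is given by $M$ maps $f_i(x)\coloneqq A_ix+b_i$ on $\R^n$ and evolves according to
\begin{equation}\label{eq:sys}
x(k+1)=f_{\sigma(k)}(x(k)),
\end{equation}
where the signal $\sigma:\N\to\{1,\dots,M\}$ is arbitrary. The maps need not have a common fixed point, so stability refers to a set. If the joint spectral radius (JSR) $\rho(\cA)$ of $\cA\coloneqq\{A_1,\dots,A_M\}$ is below one, some compact forward invariant set attracts all trajectories, see~\cite{AJ16,DEJ23}.

When the maps are unknown, one can try to certify stability from sampled trajectories. Kenanian, Balkan, Jungers and Tabuada~\cite{KBJT19} did so for linear systems; for later developments see~\cite{BJW21,RWJ21,BWJ22,VBJ26}. Della Rossa, Wang, Egidio and Jungers~\cite{DWEJ21} treated affine systems. Their main result, \cite[Theorem~3]{DWEJ21}, needs no knowledge of the system other than $M$, and provides both a bound on the JSR and an attractive invariant ellipsoid.

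The proof in~\cite{DWEJ21}, which is the only one we know of, studies the set where a sampled Lyapunov inequality is violated. The scenario theorem of~\cite{CGR18} bounds the measure of this set. The set is projected onto the sphere, and a ball is inscribed in the convex hull of its complement, using \cite[Corollary~11 and Proposition~13]{KBJT19}. Three lemmas \cite[Lemmas~3, 4 and~6]{DWEJ21} then carry the inequality to that ball, to the linear parts, to the outside of the ball and to a sublevel set. They rest on Carath\'eodory's theorem, the parallelogram law and the maximum principle for convex functions. Violation sets also underlie the recent analysis of noisy linear systems in~\cite{VBJ26}.

In this article we follow a single number instead: the largest norm $m$ of a successor of a point in a ball of radius $r$. An explicit formula for $m$ shows that it controls the dynamics on all of $\R^n$, and also that every sample in one particular cap, for one particular mode, has a successor of norm at least $m$ (Lemma~\ref{lem:cap}). This replaces all the geometric steps above. A union bound shows that the cap is hit (Lemma~\ref{lem:hit}), and the theorem follows (Theorem~\ref{thm:main}). For $n\ge 2$ we also prove attractiveness when the bound equals one, a case that is asserted in~\cite{DWEJ21} but not covered by the lemma used there. For the JSR bound alone the cap can be fixed before sampling, so scenario theory is not needed at all (Corollary~\ref{cor:fixed}). Finally, Subsection~\ref{sec:B} corrects and proves the other certificate, \cite[Theorem~2]{DWEJ21}.

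Several ingredients are known. Bounding a matrix norm through a random vector that correlates with a top singular vector goes back to Dixon~\cite{Dix83}, see also \cite[Lemma~4.1]{HMT11}. For switched linear systems, the sensitivity analyses of~\cite{RWJ21,BWJ22} ask the samples to hit on the order of $n^2$ fixed caps, and \cite[Theorem~3.5]{BWJ22} is the linear counterpart of the JSR bound in Corollary~\ref{cor:fixed}. A sign symmetry is used to handle an additive term in \cite[Lemma~4]{DWEJ21} and \cite[Lemma~21]{VBJ26}. The union bound is the usual sample-compression argument~\cite{LW86,CGR18}. Our contribution is the reduction of the whole affine theorem, invariance and attractiveness included, to one cap.

\textbf{Notation:} We write $\M\coloneqq\{1,\dots,M\}$. The Euclidean norm is $|\cdot|$, the spectral norm is $\|\cdot\|_2$, the closed unit ball is $\B$, and $\bS_R\coloneqq\{x\mid |x|=R\}$. For a symmetric matrix $P\succ0$ we set
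\[
\|x\|_P\coloneqq\sqrt{x^\top Px},\qquad
\kappa(P)\coloneqq\frac{\lambda_{\max}(P)}{\lambda_{\min}(P)},\qquad
\overline\kappa(P)\coloneqq\sqrt{\frac{\det P}{\lambda_{\min}(P)^n}}.
\]
An upper bound whose denominator vanishes is read as $+\infty$. We assume $n\ge2$, except in Remark~\ref{rem:one}. Results of~\cite{DWEJ21} are quoted from its arXiv version.

\section{STABILITY ANALYSIS PRELIMINARIES}
We begin with the two properties to be certified.

\begin{defn}
A compact set $C\subset\R^n$ is \emph{forward invariant} if $f_i(C)\subseteq C$ for all $i\in\M$. It is \emph{attractive} if $\operatorname{dist}(x(k),C)\to0$ along every trajectory of~\eqref{eq:sys}.
\end{defn}

For $P\succ0$ and $r>0$, let
\[
m(P,r)\coloneqq\max\{\|f_i(x)\|_P\mid i\in\M,\ |x|\le r\}.
\]
This function is continuous, and nondecreasing in $r$. The next lemma contains all the geometry needed for the main theorem.

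\begin{lemma}\label{lem:cap}
Let $P\succ0$, $r>0$ and $m\coloneqq m(P,r)$.
\begin{enumerate}
\item For all $x\in\R^n$ and $i\in\M$, we have $\|A_ix\|_P\le m|x|/r$ and $\|f_i(x)\|_P\le m\max\{1,|x|/r\}$.
\item There are a mode $i\in\M$ and a unit vector $v$ such that $\|f_i(x)\|_P\ge m$ whenever $v^\top x\ge r$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Cauchy--Schwarz, $\|y\|_P=\max_{u\in U}u^\top y$ with $U\coloneqq P^{1/2}\B$. Maximizing over $x$ first gives
\begin{equation}\label{eq:m}
m=\max_{i\in\M,\ u\in U}\left(r|A_i^\top u|+u^\top b_i\right).
\end{equation}
Since $U=-U$, we have $r|A_i^\top u|+|u^\top b_i|\le m$ for all $i$ and all $u\in U$. Item~1 follows, because $u^\top A_ix\le|A_i^\top u||x|$ and $u^\top f_i(x)\le|A_i^\top u||x|+|u^\top b_i|$.

For Item~2, let $(i,u)$ attain the maximum in~\eqref{eq:m} and write $A_i^\top u=|A_i^\top u|\,v$ with $|v|=1$. If $v^\top x\ge r$, then $\|f_i(x)\|_P\ge u^\top f_i(x)=|A_i^\top u|\,v^\top x+u^\top b_i\ge m$.
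\end{proof}

\section{DATA-DRIVEN STABILITY ANALYSIS}
The setting is that of~\cite{DWEJ21}. Fix $R>0$, $N\ge1$ and $\beta\in(0,1)$, and let $\mu$ be the uniform probability measure on $Z\coloneqq\bS_R\times\M$. The data set $\omega_N$ consists of $N$ independent samples $(x_j,\sigma_j)$ with law $\mu$. One observes the points $x_j$ and their successors $y_j\coloneqq f_{\sigma_j}(x_j)$.

For $0<\eta<1/2$, let $\delta(\eta)\in(0,1)$ be the number for which the caps
\begin{equation}\label{eq:cap}
\{x\in\bS_R\mid v^\top x\ge R\delta(\eta)\},\qquad |v|=1,
\end{equation}
have normalized spherical measure $\eta$. For $\eta\ge1/2$, set $\delta(\eta)\coloneqq0$. The function $\delta$ is continuous, and strictly decreasing on $(0,1/2]$. It is the same function as in~\cite{DWEJ21}, see Appendix~\ref{app:prob}.

\subsection{Scenario optimization}
The pair $(\gamma,P)=(\gamma(\omega_N),P(\omega_N))$ is obtained by minimizing $\gamma$ subject to
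\begin{equation}\label{eq:feas}
\gamma\ge0,\qquad P\succ0,\qquad \|y_j\|_P\le\gamma\|x_j\|_P\quad\forall j\in\langle N\rangle.
\end{equation}
As in~\cite{DWEJ21}, a fixed tie-breaking rule is assumed to select a solution, and we take this rule to be measurable. Our proofs of the certificates use~\eqref{eq:feas}, but neither optimality nor the form of the rule.

\begin{defn}[\cite{CGR18}]
For $J\subseteq\langle N\rangle$, let $\omega_J$ consist of the samples indexed by $J$. It is a \emph{support subsample} if the same procedure, applied to $\omega_J$, returns $(\gamma,P)$. We denote by $s=s(\omega_N)$ the smallest size of a support subsample.
\end{defn}

Set $\varepsilon(N)\coloneqq1$ and
\begin{equation}\label{eq:eps}
\varepsilon(k)\coloneqq1-\left(\frac{\beta}{N\binom Nk}\right)^{1/(N-k)},\qquad 0\le k<N.
\end{equation}
The cap given by Lemma~\ref{lem:cap} depends on $P$, hence on the data. The standard count of~\cite{LW86,CGR18} deals with this dependence.

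\begin{lemma}\label{lem:hit}
For each $H\succ0$ and $\eta\in(0,1)$, let $W(H,\eta)\subseteq Z$ have measure at least $\eta$, the relation $z\in W(H,\eta)$ being Borel in $(z,H)$. Then, with probability at least $1-\beta$, either $s=N$ or some sample lies in $W(P,\varepsilon(s))$.
\end{lemma}
\begin{proof}
If both alternatives fail, there is a set $J$ of size $k<N$ such that $P(\omega_J)$ is defined and the $N-k$ samples outside $J$ all miss $W(P(\omega_J),\varepsilon(k))$. For a fixed $J$ these samples are independent of $\omega_J$, so this has probability at most $(1-\varepsilon(k))^{N-k}=\beta/(N\binom Nk)$. The sum over all such $J$ is $\beta$.
\end{proof}

\subsection{Main stability certificate}
We can now prove the main theorem. Its statement in~\cite{DWEJ21} uses the symbol $\kappa$ for what is $\sqrt{\kappa}$ here.

\begin{thm}[Theorem 3 of \cite{DWEJ21}]\label{thm:main}
Let $\delta_N\coloneqq\delta(M\varepsilon(s))$, $L\coloneqq R\sqrt{\lambda_{\max}(P)}$, and
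\[
\bar\rho_2\coloneqq\frac{\gamma\sqrt{\kappa(P)}}{\delta_N},\qquad
E\coloneqq\{x\in\R^n\mid\|x\|_P\le L\delta_N\}.
\]
With probability at least $1-\beta$, both of the following hold:
\begin{enumerate}
\item $\rho(\cA)\le\bar\rho_2$;
\item if $\bar\rho_2\le1$, then $E$ is forward invariant and attractive.
\end{enumerate}
\end{thm}
\begin{proof}
For $M\eta\ge1/2$ set $W(H,\eta)\coloneqq Z$, and otherwise set
\begin{equation}\label{eq:W}
W(H,\eta)\coloneqq\{(x,i)\in Z\mid\|f_i(x)\|_H\ge m(H,R\delta(M\eta))\}.
\end{equation}
By Item~2 of Lemma~\ref{lem:cap}, this set contains a cap of measure $M\eta$ in one mode, so $\mu(W(H,\eta))\ge\eta$. Put $r\coloneqq R\delta_N$, and note that $r=0$ if $s=N$. By~\eqref{eq:feas}, every sample has $\|y_j\|_P\le\gamma L$. Hence Lemma~\ref{lem:hit} shows that, with probability at least $1-\beta$,
\begin{equation}\label{eq:event}
r=0\qquad\text{or}\qquad m(P,r)\le\gamma L.
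\end{equation}
If $r=0$, then $\bar\rho_2=+\infty$ and there is nothing to prove. Otherwise $\gamma L|x|/r\le\bar\rho_2\|x\|_P$, and Item~1 of Lemma~\ref{lem:cap} gives, for all $x$ and $i$,
\begin{equation}\label{eq:step}
\|A_ix\|_P\le\bar\rho_2\|x\|_P,\qquad
\|f_i(x)\|_P\le\max\{\gamma L,\ \bar\rho_2\|x\|_P\}.
\end{equation}
The first inequality yields $\rho(\cA)\le\bar\rho_2$ (Appendix~\ref{app:jsr}). If $\bar\rho_2\le1$, then $\gamma\le\delta_N$, and iterating the second gives
\begin{equation}\label{eq:traj}
\|x(k)\|_P\le\max\{L\delta_N,\ \bar\rho_2^{\,k}\|x(0)\|_P\}
\end{equation}
along every trajectory. So $E$ is forward invariant, and it is attractive if $\bar\rho_2<1$.

To include attractiveness at $\bar\rho_2=1$, consider the event~\eqref{eq:event} for a level $\beta'\in(\beta,1)$, with the corresponding radius $r'\ge r$. These events increase as $\beta'\downarrow\beta$. Their union therefore has probability at least $1-\beta$, and it is contained in the event for $\beta$. On this union, $r>0$ implies $m(P,r')\le\gamma L$ for some $r'>r$. If $\bar\rho_2=1$, then \eqref{eq:step} and~\eqref{eq:traj} hold with $r/r'<1$ in place of $\bar\rho_2$, so $E$ is attractive.
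\end{proof}

Lemma~\ref{lem:hit} is needed only because the shape of $E$ depends on the data. With the Euclidean norm the cap is fixed in advance, and Lemma~\ref{lem:cap} alone gives a sharper form of the first assertion.

\begin{cor}\label{cor:fixed}
Let $\varepsilon_0\coloneqq1-\beta^{1/N}$, $r_0\coloneqq R\delta(M\varepsilon_0)$, $Y\coloneqq\max_j|y_j|$ and $\bar\rho_0\coloneqq Y/r_0$. With probability at least $1-\beta$, we have $\rho(\cA)\le\bar\rho_0$ and, if $\bar\rho_0<1$, the ball $Y\B$ is forward invariant and attractive. Moreover, for every data set, $\bar\rho_0\le\bar\rho_2$, and $Y\B\subseteq E$ if $\bar\rho_2\le1$.
\end{cor}
\begin{proof}
For the first claim we may assume $r_0>0$. The fixed set $W(I,\varepsilon_0)$ of~\eqref{eq:W} is missed by all samples with probability at most $(1-\varepsilon_0)^N=\beta$. If it is hit, then $m(I,r_0)\le Y$. Lemma~\ref{lem:cap} gives $|A_ix|\le\bar\rho_0|x|$ and $|f_i(x)|\le\max\{Y,\bar\rho_0|x|\}$, and the claim follows by iteration.

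For the comparison, \eqref{eq:feas} gives $Y\le\gamma\sqrt{\kappa(P)}R$, and \eqref{eq:eps} gives $\varepsilon_0\le\varepsilon(s)$. Thus $\bar\rho_0\le\bar\rho_2$. If $\bar\rho_2\le1$, then $Y\le R\delta_N$, so $Y\B\subseteq E$.
\end{proof}

\begin{rem}[Dimension one]\label{rem:one}
For $n=1$ the sphere has two points, and the natural convention is $\delta=1$ on $(0,1/2)$. The caps~\eqref{eq:cap} then have measure at least $\eta$, and the proof of Theorem~\ref{thm:main} applies up to its last paragraph. Attractiveness at $\bar\rho_2=1$ is false in this case, as the system $x(k+1)=x(k)$ shows.\hfill$\triangle$
\end{rem}

\subsection{Stability certificate with bounded affine terms}\label{sec:B}
Suppose now that a number $B\ge\max_i|b_i|$ is known. The following is \cite[Theorem~2]{DWEJ21} with a corrected denominator, see Remark~\ref{rem:sqrt}. The corrected denominator is the one that comes from \cite[Theorem~15]{KBJT19}, as restated in \cite[Proposition~9]{VBJ26}. We give a direct proof, in which the change of coordinates and the factor $\overline\kappa$ follow~\cite{KBJT19}.

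\begin{thm}\label{thm:B}
With probability at least $1-\beta$,
\[
\rho(\cA)\le\frac{\gamma+\frac BR\sqrt{\kappa(P)}}{\delta\big(\frac12M\overline\kappa(P)\varepsilon(s)\big)}.
\]
\end{thm}
\begin{proof}
Given $H\succ0$ and $\eta\in(0,1)$, put $Q\coloneqq H^{1/2}$, $t\coloneqq\delta(\frac12M\overline\kappa(H)\eta)$ and $a\coloneqq\max_i\|QA_iQ^{-1}\|_2$, so that $a\ge\rho(\cA)$. Define
\[
W(H,\eta)\coloneqq\{(x,i)\in Z\mid\|A_ix\|_H\ge ta\|x\|_H\}.
\]
If $t=0$, this is all of $Z$. Otherwise, take a mode $i$ attaining $a$ and a top unit right singular vector $v$ of $QA_iQ^{-1}$. Then $\|A_ix\|_H\ge a|v^\top Qx|$, so $W(H,\eta)$ contains $(C\cap\bS_R)\times\{i\}$, where $C\coloneqq\{x\mid|v^\top Qx|\ge t|Qx|\}$. The cone $QC$ meets the sphere in two opposite caps of total measure $M\overline\kappa(H)\eta$. Since $Q^{-1}\B\subseteq\lambda_{\min}(H)^{-1/2}\B$,
\[
M\overline\kappa(H)\eta\vol(\B)=\vol(QC\cap\B)=\det(Q)\vol(C\cap Q^{-1}\B)\le\overline\kappa(H)\vol(C\cap\B).
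\]
Hence $\mu(W(H,\eta))\ge\eta$. By Lemma~\ref{lem:hit}, with probability at least $1-\beta$, either $s=N$ and the bound is infinite, or some sample satisfies
\[
ta\|x_j\|_P\le\|y_j-b_{\sigma_j}\|_P\le\Big(\gamma+\frac BR\sqrt{\kappa(P)}\Big)\|x_j\|_P,
\]
where $t$ and $a$ are evaluated at $(H,\eta)=(P,\varepsilon(s))$. Since $\rho(\cA)\le a$, the bound follows.
\end{proof}

\begin{rem}[The printed denominator]\label{rem:sqrt}
With $\theta\coloneqq M\overline\kappa(P)\varepsilon(s)$, the denominator printed in \cite[Theorem~2]{DWEJ21} is $\sqrt{\delta(\theta)}$, whereas ours is $\delta(\theta/2)$. For $\theta<1/2$ we have $\delta(\theta)=\cos\pi\theta$ if $n=2$, and $\delta(\theta)=1-2\theta$ if $n=3$. In both dimensions $\delta(\theta/2)^2\ge\delta(\theta)$ for all $\theta>0$, so Theorem~\ref{thm:B} implies the printed statement.

For all sufficiently large $n$, the printed statement is false. Take $M=2$, $R=1$, $N=100$, $\beta=0.05$, $b_1=b_2=0$, $B=0$ and
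\[
A_1=n^{-1/3}I,\qquad A_2=vv^\top,\qquad |v|=1,
\]
so that $\rho(\cA)=1$. Since $(v^\top x_j)^2$ has mean $1/n$, Markov's inequality shows that, with probability at least $1-2^{-100}-100\,n^{-1/3}$, mode~$1$ is sampled and $|v^\top x_j|\le n^{-1/3}$ for all $j$. In that case $\gamma=n^{-1/3}$ and $P=I$ is feasible. The tie-breaking rule of~\cite{DWEJ21} minimizes $\alpha+c\|P\|_F^2$, with $c>0$, under $I\preceq P\preceq\alpha I$, and therefore returns $P=I$. One sample of mode~$1$ gives the same solution, so $s=1$ and $\theta=2\varepsilon(1)<1/4$. As $\sqrt n\,v^\top x_j$ tends in law to a standard Gaussian, $\sqrt n\,\delta(1/4)$ has a positive limit. The printed bound is thus at most $n^{-1/3}/\sqrt{\delta(1/4)}=O(n^{-1/12})$, which is eventually below $\rho(\cA)$. We do not determine the first dimension in which the statement fails. This issue does not affect Theorem~\ref{thm:main}.\hfill$\triangle$
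\end{rem}

\section{NUMERICAL EXAMPLE}
We apply Corollary~\ref{cor:fixed} to the two planar systems of \cite[Section~4]{DWEJ21}, whose pairs $(A_i,b_i)$ are
\begin{align*}
\cF_1&=\left\{\left(\begin{bmatrix}0.4&-0.3\\-0.5&0.5\end{bmatrix},\begin{bmatrix}0.1\\0.2\end{bmatrix}\right),
\left(\begin{bmatrix}-0.3&-0.1\\-0.2&-0.6\end{bmatrix},\begin{bmatrix}-0.2\\-0.1\end{bmatrix}\right)\right\},\\
\cF_2&=\left\{\left(\begin{bmatrix}0.6&0.1\\-0.2&-0.5\end{bmatrix},\begin{bmatrix}-0.7\\-0.7\end{bmatrix}\right),
\left(\begin{bmatrix}-0.6&-0.1\\0.2&0.5\end{bmatrix},\begin{bmatrix}0.2\\-0.8\end{bmatrix}\right)\right\}.
\end{align*}
The parameters used there are $N=200$, $R=3$ and $\beta=0.05$, which give $r_0=3\cos(2\pi\varepsilon_0)>2.986$. No simulation is needed, because every data set satisfies
\[
Y^2\le\max_{i}\left(R^2\|A_i\|_2^2+2R|A_i^\top b_i|+|b_i|^2\right).
\]
The right-hand side is below $7.33$ for $\cF_1$ and below $8.26$ for $\cF_2$. Hence $\bar\rho_0<0.91$ and $\bar\rho_0<0.97$, respectively, and the test of Corollary~\ref{cor:fixed} succeeds on both systems for every data set. The average values of $\bar\rho_2$ reported in~\cite{DWEJ21} are $1.0061$ and $0.9876$, and no invariant set was certified there for $\cF_1$.

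\section{Conclusion}
The main certificate of~\cite{DWEJ21} follows from formula~\eqref{eq:m} and the probability of hitting one cap. Support subsamples enter only to account for the data-dependent shape of the ellipsoid. The largest observed successor already gives a JSR bound at least as good as $\bar\rho_2$ and, when this bound is below one, an attractive invariant ball, at the same confidence level and without any optimization.

\appendix
\section{Joint Spectral Radius}\label{app:jsr}
The JSR is
\[
\rho(\cA)\coloneqq\lim_{l\to\infty}\ \max_{i_1,\dots,i_l\in\M}\|A_{i_1}\cdots A_{i_l}\|^{1/l},
\]
and it does not depend on the matrix norm, see~\cite{Jun09}. If $\|A_ix\|_P\le q\|x\|_P$ for all $x$ and $i$, then every product of length $l$ has induced norm at most $q^l$, and so $\rho(\cA)\le q$.

\section{Probabilistic Framework}\label{app:prob}
The normalized spherical measure $\nu$ satisfies $\nu(C\cap\bS_R)=\vol(C\cap\B)/\vol(\B)$ for every Borel cone $C$, and $\mu$ is its product with the uniform measure on $\M$.

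In~\cite{DWEJ21}, $\delta(\eta)$ is defined as the supremum of those $t\le1$ for which $\bS_{tR}$ lies in the convex hull $\co(\bS_R\setminus S)$ whenever $\nu(S)=\eta$. This agrees with~\eqref{eq:cap}, as shown in~\cite{KBJT19}. The fact serves only to match our statements with those of~\cite{DWEJ21}, and it is quickly checked. Let $\eta<1/2$. Taking $S$ to be a cap~\eqref{eq:cap} shows that the supremum is at most $\delta(\eta)$. Conversely, suppose that $|x|<R\delta(\eta)$ and $x\notin\co(\bS_R\setminus S)$. Separation gives a unit vector $v$ with $S\supseteq\{z\in\bS_R\mid v^\top z>v^\top x\}$, whence $\nu(S)>\eta$. For $\eta\ge1/2$, the set $S$ may contain a hemisphere, and no $t>0$ qualifies.

\end{document}
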